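\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Live}{\mathrm{Live}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\val}{\mathrm{val}}

\title{Optimal Reuse of Object Identities in\\ Call-Stack Abstractions of Recursive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive program with pointers can create arbitrarily many objects, so a finite model of it has to reuse object identities. Rot, As\u{a}voae, de Boer, Bonsangue and Lucanu gave a semantics with such reuse, proved it bisimilar to the concrete one, and applied it to programs with a bounded visible heap.

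We determine exactly when an abstraction of this kind can be finite, and how many identities it needs. We consider abstractions that push at calls, pop at returns, and keep track of the object to which each variable refers. A bisimilar one with $k$ identities exists if and only if at most $k$ objects are simultaneously \emph{live} for the running procedure. In that case a finite one can be computed, and it can be made to preserve any finite set of monadic second-order properties of the entire heap and its history. Every program with a bounded visible heap meets the condition for some $k$, and so do some programs whose visible heap is unbounded. For $k$ given in unary, deciding the condition is EXPTIME-complete. For programs that meet it, model checking the $\mu$-calculus over these properties is decidable.
\end{abstract}

\section{Introduction}

Pushdown systems are the standard finite description of recursive programs, but object creation takes a program outside their scope, and with reference fields even reachability is undecidable. The established way to recover a finite pushdown system is to bound the \emph{visible heap}, that is, the number of objects reachable from the variables in scope~\cite{BFQ07,R12}. Rot et al.~\cite{R12} do this for a small language called Shylock. Their main theorem says that a semantics which reuses identities, and renames them when a procedure returns, is bisimilar to the concrete semantics. A bound on the visible heap is a strong demand, however. It already excludes a program that appends cells to a list and keeps a pointer to the first one.

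In this paper we replace this sufficient condition by a necessary and sufficient one. As in~\cite{R12}, an abstraction follows the call stack and represents the values of variables by identities, which it may rename. We call an existing object \emph{live} if some variable can refer to it before the running procedure returns, or if it was created since that procedure was called and some variable can refer to it now or later. A program is \emph{$k$-live} if it never has more than $k$ live objects. Our main result, Theorem~\ref{thm:main}, says that a program has a bisimilar abstraction with $k$ identities exactly when it is $k$-live, and that the abstraction can then be chosen finite. Finiteness thus costs no additional identity. Moreover, although the abstraction has no identity for the other objects, its control state can determine any given finite set of monadic second-order (MSO) properties of the whole heap and of its past.

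Liveness refers to all possible futures of a program in a Turing complete language. Nevertheless we show that, for a given $k$ in unary, it is EXPTIME-complete to decide whether a program is $k$-live. A visible heap bounded by $K$ implies $(K^2+K)$-liveness, so the programs treated in~\cite{R12} are covered. For all $k$-live programs we obtain decidable model checking for a logic which nests closed $\mu$-calculus operators with quantifiers over objects and sets of objects.

\paragraph{Structure of the paper}
Section~\ref{sec:lang} fixes the language and the results on automata that we use. Section~\ref{sec:abs} defines abstractions and liveness and proves the main theorem. Section~\ref{sec:mc} treats the decision problems, and Section~\ref{sec:concl} concludes.

\paragraph{Related work}
Bounded visible heaps were used by Bouajjani, Fratani and Qadeer~\cite{BFQ07} for context-bounded reachability. The semantics of~\cite{R12}, developed further in~\cite{A15}, rests on the cut points of Rinetzky et al.~\cite{RBRSW05}. Rot, de Boer and Bonsangue~\cite{RBB13} later showed that, under the same bound, fields can be eliminated altogether. We return to the comparison with~\cite{R12} at the end of Section~\ref{sec:mc}.

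Labelling transitions with renamings goes back to history-dependent automata~\cite{MP98}, and our abstractions are close to pushdown register automata~\cite{MRT17}. The lower bound on the number of identities adapts the idea of \emph{memorable values} of register automata~\cite{BLP10} to a call stack. That future use is a finer criterion than reachability is well known in garbage collection, where it is approximated by static analysis~\cite{KSK07}. Here it is computed exactly.

The closest decidability results for unbounded structures are those of Mathur, Madhusudan and Viswanathan~\cite{MMV19}. They annotate executions of recursive uninterpreted programs with $k$ ghost variables, recognize the annotated executions by visibly pushdown automata, and decide whether $k$ ghost variables suffice. Our annotations follow the same plan. Their functions are immutable. Pointer updates are added in~\cite{MMKMV20}, for non-recursive programs making a single pass over a forest. Both papers allow unbounded inputs and uninterpreted data, which we do not, and both concern safety. Bounded tree-width gives a general method for deciding emptiness of automata with storage~\cite{MP11}. These results do not characterize the existence of a finite bisimilar model, and Proposition~\ref{prop:undec} shows that branching time can be undecidable where reachability is not. Temporal logics with quantifiers over objects appear in~\cite{YRSW03,DKR04}.

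\section{Shylock programs and their histories}\label{sec:lang}

A program $P$ has a finite set $X$ of variables, each global or local, and a finite set $F$ of fields. One global variable, $\nil$, is never assigned. Each of the finitely many procedures is a finite directed graph with an entry node and an exit node, the latter without outgoing edges. Each edge carries one of the instructions
\[
x:=y \qquad x:=y.f \qquad x.f:=y \qquad x:=\new \qquad [x=y] \qquad [x\neq y] \qquad \mathsf{call}\ p .
\]
The programs of~\cite{R12} are obtained by taking as nodes the sequences of statements that remain to be executed in a body, with $\mathsf{skip}=[\nil=\nil]$ for steps that only change this sequence. Their graphs are acyclic, but we also allow cycles. Parameters and results are passed through global variables.

The steps of a computation are numbered $1,2,\ldots$, and \emph{time} $t$ is the moment after step $t$. We identify an \emph{object} with the number of the step that creates it. A \emph{value} is an object or $0$, which stands for the undefined reference. The fields of a new object are $0$. Reading a field of $0$ yields $0$, and writing one has no effect.

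Execution starts at the entry of an initial procedure, with no objects, all variables $0$, and an empty stack. The \emph{actions} are the edges and a symbol $\ret$. Assignments have their usual meaning, and a test can be taken only if it is true. A call edge pushes a \emph{frame}, consisting of the edge and the values of the local variables, sets these variables to $0$, and moves to the entry of the callee. The action $\ret$ is enabled at an exit node when the stack is not empty. It pops a frame, restores the local variables, and moves to the target of the saved edge. Up to the names of objects, this is the concrete semantics of~\cite{R12}, started on the empty heap.

A \emph{trace} is a finite sequence of actions that can be executed from the start. It determines its computation, so the traces form the computation tree of $P$. For a trace $u$ we write $u_t$ for its prefix of length $t$ and $u(x)$ for the final value of $x$. We say that $u$ \emph{names} the object $o$ if $u(x)=o$ for some $x\in X$. An object is \emph{visible} if it is reachable along fields from the value of a variable. Calls and returns match like brackets. We let $b(u)$ be the position of the last unmatched call of $u$, or $0$ if there is none. A continuation $v$ \emph{stays} if each of its returns matches a call within $v$, that is, if it does not return from the procedure that is running when it begins.

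\begin{example}\label{ex:queue}
Let $q$ be global and $x,y$ local, and consider
\begin{align*}
\mathit{main} &:: q:=\new;\ q.\mathit{last}:=q;\ \mathit{add}\\
\mathit{add} &:: \mathsf{skip}+(x:=\new;\ y:=q.\mathit{last};\ y.\mathit{next}:=x;\ q.\mathit{last}:=x;\ \mathit{add}).
\end{align*}
This program builds a list of arbitrary length. All cells remain reachable from $q$, so the visible heap is unbounded. \qed
\end{example}

The \emph{history} of a trace $u$ is the structure on $\{0,\ldots,|u|\}$ with the order, a unary predicate for each action, the matching relation, and for each variable $x$ the relation $\val_x(t,o)$ defined by $u_t(x)=o$. A \emph{history sentence} is an MSO sentence over these structures. The content of $o.f$ at time $t$ is definable, since it is the value most recently stored there, or $0$ if there is none. So history sentences express every MSO property of the final heap, including its invisible part. Examples are acyclicity, the absence of garbage, and the regular path expressions that serve as atomic propositions in~\cite{R12}.

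\paragraph{Visibly pushdown systems}
Consider an alphabet divided into call, return and internal letters. A \emph{visibly pushdown system} has control states, one of them initial, stack symbols, and rules labelled by letters. A rule for a call pushes one symbol and a rule for a return pops one. Only return rules inspect the stack, and internal rules leave it unchanged. \emph{Runs} are finite and start in the initial state with the empty stack. An \emph{automaton} is a finite such system, possibly nondeterministic, which accepts by final state. All words considered have no unmatched returns, and complements are taken among such words.

In logic, words have a dummy position $0$. A valuation of free variables is encoded by marking positions. In particular $(u,o)$ denotes the word $u$ with a mark at position $o$.

\begin{fact}[\cite{AM04,AM09}]\label{f:vpa}
The languages of automata are effectively closed under Boolean operations and under relabellings that preserve the kind of each letter. An automaton with $n$ states has an equivalent complete deterministic one with $2^{O(n^2)}$ states, computable in time polynomial in this bound and in the size of the given automaton and alphabet. A language is accepted by an automaton if and only if it is MSO-definable from the order, the letters and the matching. Both translations are effective.
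\end{fact}

We write a configuration of a finite system as its stack, from bottom to top, followed by its control state. A set of configurations is \emph{regular} if it is given by a nondeterministic finite word automaton (NFA).

\begin{fact}\label{f:pds}
In a finite pushdown system:
\begin{enumerate}
\item[(a)] The configurations from which a given regular set is reachable form a regular set, computable in polynomial time~\cite{BEM97}. In particular, emptiness of automata is decidable in polynomial time.
\item[(b)] If the control states are labelled with propositions, then the configurations satisfying a given closed formula of the modal $\mu$-calculus form an effectively regular set~\cite{HO11}.
\end{enumerate}
\end{fact}

We shall use the following standard consequence.

\begin{lemma}\label{l:target}
Given a finite visibly pushdown system and a regular set $R$ of configurations, one can construct in polynomial time an automaton for the words that label a run ending in $R$. Hence one can also construct in polynomial time an automaton for the prefixes of the words accepted by a given automaton.
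\end{lemma}

\begin{proof}
Take a complete NFA for $R$ with one initial state, and add a state of it to the control. When $\gamma$ is pushed, save this state with $\gamma$ and advance it by $\gamma$. Restore it when $\gamma$ is popped. The NFA states that can accompany a run are then exactly those that the NFA reaches on the final stack. Accept if the NFA can pass to a final state by reading the control state. For prefixes, let $R$ be the set of configurations from which an accepting state is reachable, and use Fact~\ref{f:pds}(a).
\end{proof}

\section{Reusing identities optimally}\label{sec:abs}

In Example~\ref{ex:queue}, a semantics which keeps an identity for every visible object needs infinitely many identities. Yet the program never follows the field $\mathit{next}$. An old cell comes back into a variable only when a frame is restored, and for that an identity saved on the stack is enough. To see how far this observation can be pushed, we first say what it means to run a program with $k$ identities.

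Let $k\geq1$. The \emph{identities} are $1,\ldots,k$. A \emph{$k$-letter} is a triple $(a,\pi,\sigma)$, of the same kind (call, return or internal) as the action $a$. The map $\sigma:X\to\{0,\ldots,k\}$ gives the identities of the variables after the step. The \emph{renaming} $\pi$ assigns to each identity its source. A source is $0$, a current identity $j$, the symbol $\new$ (only if $a$ creates an object), or a saved identity $\bar\jmath$ (only if $a=\ret$).

A word of $k$-letters $(a_t,\pi_t,\sigma_t)$ is \emph{decoded} by replaying the renamings. Let $\rho_0$ and $\sigma_0$ be constantly $0$, let $\rho_t(0)=0$, and for an identity $i$ let
\[
\rho_t(i)=
\begin{cases}
0 & \text{if } \pi_t(i)=0,\\
t & \text{if } \pi_t(i)=\new,\\
\rho_{t-1}(j) & \text{if } \pi_t(i)=j,\\
\rho_{c-1}(j) & \text{if } \pi_t(i)=\bar\jmath \text{ and } c \text{ is the call matching } t.
\end{cases}
\]
Thus $\rho_t(i)$ is the value for which $i$ stands at time $t$. Note that $\rho_t(i)\leq t$.

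\begin{definition}\label{d:abs}
A \emph{$k$-abstraction} is a visibly pushdown system over $k$-letters, not necessarily finite. It is \emph{precise} for $P$ if every run, with sequence of actions $u$, satisfies the following conditions:
\begin{enumerate}
\item[(P1)] $u$ is a trace of $P$, and $\rho_{|u|}(\sigma_{|u|}(x))=u(x)$ for all $x\in X$;
\item[(P2)] whenever $ua$ is a trace, the run can be extended by a letter with action $a$.
\end{enumerate}
It \emph{preserves} a set $\Phi$ of history sentences if its control states are labelled with subsets of $\Phi$ so that every such run ends in a state whose label is $\{\varphi\in\Phi\mid u\models\varphi\}$.
\end{definition}

Precision says that pairing each run with its trace is a bisimulation which respects the values of variables. The abstract semantics of~\cite{R12} has this shape once the pending statements of the running procedure are moved into the control state. A call saves the current identities, and a return combines saved and current identities by a renaming.

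\begin{definition}\label{d:live}
An object $o$ created in a trace $u$ is \emph{live} at $u$ if there is a trace $uv$, with $v$ possibly empty, such that
\[
uv \text{ names } o, \qquad\text{and}\qquad o>b(u) \text{ or } v \text{ stays}.
\]
We call $uv$ a \emph{witness}. We write $\Live(u)$ for the set of live objects, and $\Live_W(u)$ for the set of those that have a witness in a set $W$ of traces. The program is \emph{$k$-live} if $|\Live(u)|\leq k$ for every trace $u$.
\end{definition}

\begin{example}\label{ex:live}
The frames on the stack after $u$ contain only objects smaller than $b(u)$, and a staying continuation does not restore these frames. So in a program without instructions $x:=y.f$, only the current values of variables are live. Such a program is $|X|$-live, whatever lists or trees it builds.

In Example~\ref{ex:queue} a live object is, for the same reason, the value of $q$, $x$, $y$ or $q.\mathit{last}$. From the assignment to $y$ until the recursive call, $q.\mathit{last}$ equals $y$ or $x$. After that call has returned, $q.\mathit{last}$ is never read again. The program is therefore $3$-live. \qed
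\end{example}

\paragraph{Correctness}
We first show that live objects must be kept, and next that they suffice. We then show that finite control is enough to keep exactly these objects.

\begin{lemma}\label{l:lower}
For every run of a precise $k$-abstraction, with trace $u$, the range of $\rho_{|u|}$ contains $\Live(u)$.
\end{lemma}

\begin{proof}
Let $t=|u|$ and let $o\in\Live(u)$ have witness $uv$. By (P2) the run extends along $v$, and by (P1) $o$ is in the range of $\rho_{|uv|}$. Let $s\geq t$ be least with $o$ in the range of $\rho_s$, and suppose that $s>t$. The source of $o$ at step $s$ is not $\new$, since $o\leq t$, and it is not a current identity, by minimality. So step $s$ is a return, matching some call $c$, and $o$ is in the range of $\rho_{c-1}$. Minimality gives $c-1<t$, so $c$ is an unmatched call of $u$. Hence $v$ does not stay and $o\leq c-1<b(u)$. This contradicts the choice of $uv$.
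\end{proof}

\begin{definition}
Let $u$ be a trace. A \emph{$k$-annotation} of $u$ is a word of $k$-letters with actions $u$ such that, at every time $t$, no two identities stand for the same object, $\rho_t(\sigma_t(x))=u_t(x)$ for all $x$, and $\sigma_t(x)=0$ whenever $u_t(x)=0$. We write $A_k$ for the set of traces that have a $k$-annotation.

A \emph{cover} of $u$ is a sequence $S_0=\emptyset,S_1,\ldots,S_{|u|}$ of sets of objects such that $S_t$ contains the objects named by $u_t$, and every $o\in S_t$ satisfies one of the following: $o=t$; or $o\in S_{t-1}$; or step $t$ is a return matching a call $c$, and $o\in S_{c-1}$.
\end{definition}

A cover whose sets have at most $k$ elements \emph{induces} a $k$-annotation, in which identity $i$ stands at time $t$ for the $i$-th smallest element of $S_t$, or for $0$ if $i>|S_t|$. The source $\pi_t(i)$ is given by the first of the three alternatives that applies to this element, and is $0$ if $i>|S_t|$. The identity $\sigma_t(x)$ is the rank of $u_t(x)$ in $S_t$, and is $0$ if $u_t(x)=0$.

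\begin{lemma}\label{l:cover}
If $W$ is a prefix-closed set of traces and $u\in W$, then the sets $S_t=\Live_W(u_t)$ form a cover of $u$.
\end{lemma}

\begin{proof}
There are no objects at time $0$, and an object named by $u_t$ has the witness $u_t\in W$. Now let $o\in S_t$ with $o\neq t$, let $u_tv\in W$ be a witness, and let $a$ be the action of step $t$. We show that the same trace is a witness at the required earlier time.

If $a$ is internal, then $b(u_{t-1})=b(u_t)$, and $av$ stays exactly when $v$ does. So $o\in S_{t-1}$.

If $a$ is a call, then $o<t=b(u_t)$, so $v$ stays. Then $av$ stays, and $o\in S_{t-1}$.

Let $a$ be a return matching $c$, so that $b(u_{t-1})=c$. If $o>c$, then $o\in S_{t-1}$. Otherwise $o\leq c-1$, because a call creates no object. Write $u_t=u_{c-1}z$. All calls and returns of $z$ are matched within $z$. Hence $b(u_{c-1})=b(u_t)$, and $zv$ stays exactly when $v$ does. So $o\in S_{c-1}$.
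\end{proof}

An annotation says nothing about fields. In particular, a procedure may update an object and give up its identity, although a caller will read the update later. The next lemma avoids merging heaps at returns: any error in an annotation can be detected by watching just two objects.

\begin{lemma}\label{l:annot}
For every program $P$ and every $k$, an automaton accepting the $k$-annotations of the traces of $P$ can be constructed in time $2^{\mathrm{poly}(|P|+k)}$.
\end{lemma}

\begin{proof}
Given a word of $k$-letters, call $x_t=\rho_t(\sigma_t(x))$ the \emph{claimed value} of $x$ at time $t$. For an object $o$, the \emph{claimed content} of $o.f$ at time $t$ is $z_{s-1}$, where $s\leq t$ is the last step of the form $y.f:=z$ with $y_{s-1}=o$. It is $0$ if there is no such step. Consider the following conditions, for all $t$ and $x$.
\begin{enumerate}
\item[(A)] The actions follow the graphs of $P$, with calls and returns treated as in the semantics. If $\sigma_t(x)\neq0$ then $x_t\neq0$. A test at step $t$ is true under $\sigma_{t-1}$. If step $t$ is $x:=y.f$ and $\sigma_{t-1}(y)=0$, then $\sigma_t(x)=0$.
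\item[(B)] No two identities stand for the same object at time $t$.
\item[(C)] Unless step $t$ is of the form $x:=y.f$, the value $x_t$ is as the semantics prescribes. It is $t$ for $x:=\new$, it is $y_{t-1}$ for $x:=y$, it is $0$ for a local $x$ at a call, it is $x_{c-1}$ for a local $x$ at a return matching $c$, and it is $x_{t-1}$ otherwise.
\item[(D)] If step $t$ is $x:=y.f$ and $y_{t-1}$ is an object $o$, then $x_t$ is the claimed content of $o.f$ at time $t-1$.
\end{enumerate}
Annotations satisfy these conditions. Conversely, (A) and (B) imply that $x_t=y_t$ exactly when $\sigma_t(x)=\sigma_t(y)$. Under all four conditions, induction on $t$ then shows that the first $t$ actions form a trace, whose variables and fields have the claimed values and contents. So (A)--(D) characterize annotations.

Condition (A) is checked by a deterministic automaton of exponential size. Its state holds the current node, the map $\sigma_t$ and the set $\{i\mid\rho_t(i)\neq0\}$. At a call it pushes its state and the call edge. It can therefore supply $\sigma_{t-1}$, and at a return also $\sigma_{c-1}$, to an automaton running in parallel. In what follows we treat these maps as part of the letter.

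A \emph{tracker} guesses a step $o$ that creates an object. It remembers whether this step has occurred, and which identity, if any, stands for $o$. It pushes that identity at every call. From $\pi_t$, its own state and, at a return, the popped symbol, it finds the identities that stand for $o$ at time $t$. If there are two, it reports a violation of (B). Otherwise it continues, and at step $t$ it can tell which of $t$, $x_t$, $x_{t-1}$ and, at a return, $x_{c-1}$ are equal to $o$, for every $x$. A tracker has $O(k)$ states.

The \emph{error automaton} guesses a field $f$ and runs two trackers, for objects $o$ and $o'$ which may coincide. It also keeps one bit, saying whether the claimed content of $o.f$ is $o'$. The bit is initially false. It is recomputed at each step $y.f:=z$ with $y_{t-1}=o$, and is left unchanged by all other steps, including calls and returns. The automaton moves to an accepting sink in three cases:
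\begin{itemize}
\item a tracker reports a violation of (B);
\item exactly one side of an equation required by (C) equals $o'$;
\item exactly one side of an equation required by (D) for $o.f$ equals $o'$.
\end{itemize}
Each case is a real violation. Conversely, a violation of (B) is found by a tracker. If (B) holds, the trackers are accurate throughout. Since two different values cannot both be $0$, a violation of (C) or (D) is then found for a suitable choice of $f$, $o$ and $o'$.

The error automaton has $O(k^2(|F|+1))$ states, over an alphabet of exponential size. We determinize and complement it by Fact~\ref{f:vpa}, and take the product with the automaton for (A).
\end{proof}

\begin{lemma}\label{l:marked}
For every $P$ and $k$, automata for the following languages can be constructed in time $2^{\mathrm{poly}(|P|+k)}$:
\begin{enumerate}
\item[(a)] the set $A_k$;
\item[(b)] for each variable $x$, the words $(u,o)$ with $u\in A_k$ and $u(x)=o\neq0$;
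\item[(c)] the words $(u,o)$ with $o\in\Live_{A_k}(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), guess the annotation and check it by Lemma~\ref{l:annot}. For (b), also run a tracker for the marked object.

For (c), let $\#$ be a new internal letter. Consider the words $(u,o)\#v$ such that $uv\in A_k$ is a witness for $o$ at $u$. As in (b), an automaton which skips $\#$ checks that $uv$ lies in $A_k$ and names $o$. To test $o>b(u)$, it uses a bit which is set at the mark, is saved and cleared at a call, and is replaced at a return by its disjunction with the saved bit. The value of this bit at $\#$ is recorded. To test whether $v$ stays, it uses a bit which is set at $\#$, is saved and cleared at a call, and is restored at a return. The word $v$ stays exactly when no return is read while this second bit is set.

By Lemma~\ref{l:target} we obtain an automaton for the prefixes of these words. Language (c) consists of the words $(u,o)$ such that $(u,o)\#$ is such a prefix. It is accepted by declaring a state final if it has a $\#$-rule to a final state, and then deleting all $\#$-rules.
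\end{proof}

We can now prove the main theorem.

\begin{theorem}[Optimal bisimulation]\label{thm:main}
For a program $P$ and $k\geq1$ the following are equivalent.
\begin{enumerate}
\item $P$ is $k$-live.
\item $P$ has a precise $k$-abstraction, finite or infinite.
\item For every finite set $\Phi$ of history sentences, $P$ has a finite precise $k$-abstraction that preserves $\Phi$.
\end{enumerate}
When these conditions hold, an abstraction as in (3) is computable from $P$, $k$ and $\Phi$. It can be chosen to have exactly one run for each trace $u$, after which its identities stand for exactly the objects in $\Live(u)$.
\end{theorem}

\begin{proof}
Clearly (3) implies (2), and (2) implies (1) by Lemma~\ref{l:lower}.

Assume (1). By Lemma~\ref{l:cover}, the sets $\Live(u_t)$ form a cover of any trace $u$. Call the induced $k$-annotation \emph{canonical}. Since $\Live(u_t)$ depends only on $u_t$, the language $\mathcal{C}$ of canonical annotations is prefix-closed.

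In particular $A_k$ is the set of all traces, so $\Live_{A_k}=\Live$. By Lemma~\ref{l:marked} and Fact~\ref{f:vpa}, the statements ``$u$ is a trace'', ``$u(x)=o$'' and ``$o\in\Live(u)$'' are effectively MSO-definable in the word $u$, from order, letters and matching alone. Here $u(x)=0$ is expressed by saying that $u(x)$ is no object. Restricting the quantifiers to positions up to $t$ gives formulas for ``$u_t(x)=o$'' and ``$o\in\Live(u_t)$'', and hence for ``$o$ is the $i$-th smallest element of $\Live(u_t)$'', for each $i\leq k$. The canonical maps $\pi_t$ and $\sigma_t$ are defined by first-order conditions on these relations at the times $t$, $t-1$ and $c-1$. So $\mathcal{C}$ is MSO-definable, and we can compute a deterministic automaton $D$ for it.

For each $\varphi\in\Phi$, replace the relations $\val_x$ by the formulas just obtained. This yields a complete deterministic automaton $D_\varphi$ which accepts a trace exactly when its history satisfies $\varphi$. Take the product of $D$ with all the $D_\varphi$, the latter reading only the actions. Delete every rule that leads to a state whose $D$-component is not accepting. Label each state with those $\varphi$ whose component is accepting.

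As $\mathcal{C}$ is prefix-closed, the runs of this finite system correspond one-to-one to the words of $\mathcal{C}$. Condition (P1) holds because these words are annotations. Condition (P2) holds because the canonical annotation of $ua$ extends that of $u$. The remaining claims hold by construction.
\end{proof}

Lemmas~\ref{l:lower} and~\ref{l:cover} do not depend on the number of identities being finite. With infinitely many identities, and with traces as control states, the canonical annotations give a precise abstraction of \emph{every} program. After each trace, it keeps only objects that all precise abstractions must keep.

The need for a bound on liveness is not an artefact of the format of renamings. It arises as soon as a finite visibly pushdown model must be able to follow one chosen object.

\begin{proposition}\label{prop:converse}
A program is $k$-live for some $k$ if and only if, for each variable $x$, some automaton accepts exactly the words $(u,o)$ such that $u$ is a trace and $u(x)=o\neq0$.
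\end{proposition}

\begin{proof}
One direction follows from Lemmas~\ref{l:cover} and~\ref{l:marked}(b). For the other, let $D_x$ be complete deterministic automata for these languages, with $n_x$ states. Fix a trace $u$. For each $o\in\Live(u)$ choose a witness $uv$ and a variable $x$ with $uv(x)=o$. Classify $o$ by this variable, by whether $o>b(u)$, and by the state of $D_x$ after $(u,o)$.

Let $o$ and $o'$ be in the same class, and let $uv$ be the witness chosen for $o$. If both exceed $b(u)$, then $D_x$ also has the same stack after $(u,o)$ and $(u,o')$, because that stack depends only on the letters up to position $b(u)$. Otherwise $v$ stays, and that stack is not inspected while $v$ is read. In either case $D_x$ accepts $(uv,o')$, since it accepts $(uv,o)$. Thus $o'=uv(x)=o$, and $|\Live(u)|\leq2\sum_x n_x$.
\end{proof}

\section{Model checking $k$-live programs}\label{sec:mc}

We first check that bounded visible heaps are a special case. We then decide whether a given bound on liveness holds, and finally turn to temporal specifications.

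\paragraph{Bounded visible heaps}
A live object need not be visible. A procedure can attach new objects to an object of a caller and then lose sight of them, so the following bound needs an argument.

\begin{proposition}\label{prop:visible}
If at most $K\geq1$ objects are visible after every trace of $P$, then $P$ is $(K^2+K)$-live.
\end{proposition}

\begin{proof}
Fix a trace $u$, and put $t=|u|$ and $b=b(u)$. Let $R_j$ be the set of objects reachable at time $t$ from the variables and from the top $j$ frames. We claim the following.
\begin{quote}
$(*)$ If $uv$ is a trace and $v$ has exactly $j$ returns that match calls of $u$, then the objects $\leq t$ that are visible at some time in $[t,|uv|]$ are exactly those of $R_j$.
\end{quote}
For one inclusion, let $U$ consist of $R_j$, $0$ and the objects $>t$. Every step of $v$ maintains that $U$ is closed under fields and contains the values in the variables, in those $j$ frames, and in all frames pushed later. For the other inclusion, the objects in the variables at time $t$ are visible then, and those in the $j$ frames become visible when the frames are restored. Suppose that $m.f=m'$ at time $t$ and that $m$ is visible at a time $\tau\geq t$. If the field has not been written in between, then $m'$ is visible at $\tau$. Otherwise $m'$ is visible just before the first such write. This proves $(*)$.

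Choose a continuation $v$ for which $j$ is maximal. By $(*)$, a live object with a staying witness lies in $R_0$, and so is visible at time $t$. Any other live object lies in $R_j$ and in the interval $(b,t]$. It therefore suffices to show that at most $K^2$ objects $n\in(b,t]$ are invisible at time $t$ and visible later along $v$.

Take such an $n$, and let $\tau>t$ be the first later time at which it is visible. Take a path of pointers at time $\tau$ from the value of a variable to $n$. We show, going backwards from $n$, that every object on the path is $\leq t$ and invisible throughout $[t,\tau)$, and that every pointer on it was present at time $t$. Suppose that $m'$ is $\leq t$ and invisible throughout $[t,\tau)$, and that $m.f=m'$ at time $\tau$. None of the steps $t+1,\ldots,\tau$ stores $m'$, as no variable holds it beforehand. So $m.f=m'$ throughout $[t,\tau]$. Hence $m\leq t$, and $m$ is invisible throughout $[t,\tau)$.

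The first object on the path is in a variable at time $\tau$, but it is neither new nor visible at time $\tau-1$. So step $\tau$ is a return which restores it from a frame pushed at some step $c$. The object was visible at time $c-1$, so $c-1<t$. Thus $c$ is an unmatched call of $u$, and the object is smaller than $b$.

Consequently the path contains a pointer from an object $o\leq b$ to an object $>b$. This pointer was written at a step in $(b,t]$, so $o$ was in a variable at a time in $[b,t)$. By $(*)$, applied to $u_b$ with $j=0$, the object $o$ is one of the at most $K$ objects visible at time $b$. Moreover $\tau$ is the first time $\geq t$ at which $o$ is visible. So there are at most $K$ possible values of $\tau$, and at each of them at most $K$ objects are visible.
\end{proof}

The quadratic order is attained. Let each of $n$ nested procedures create an object, and store it in a local variable and in a global variable of its own. Let one further procedure attach a list of $n$ new cells to each of these objects in turn, clearing its references to each object and list before treating the next. After it returns, let each caller traverse its own list. At most $2n$ objects are ever visible, but $n^2$ cells are live just before the first return.

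If the visible heap is bounded, we may let $\Phi$ contain one sentence for each of its finitely many isomorphism types. The control state in Theorem~\ref{thm:main} then determines the visible heap up to isomorphism, as it does in~\cite{R12}.

\paragraph{Deciding the bound}
Lemma~\ref{l:marked} sees only witnesses that have an annotation, and a program that is not $k$-live may have traces without one. The point of the next proof is that a shortest violation needs only a few more identities.

\begin{theorem}\label{thm:decide}
Given a program $P$ and a number $k$ in unary, deciding whether $P$ is $k$-live is EXPTIME-complete. It is EXPTIME-hard already for $k=1$.
\end{theorem}

\begin{proof}
Let $m=k+|X|$. We claim that $P$ fails to be $k$-live if and only if $|\Live_{A_m}(u)|>k$ for some trace $u$. One direction holds because $\Live_{A_m}(u)\subseteq\Live(u)$.

For the other, let $T_N$ be the set of traces of length at most $N$. Choose the least $N$ such that $|\Live_{T_N}(u)|>k$ for some $u$. Then $N\geq1$, and it suffices to show that $T_N\subseteq A_m$. By Lemma~\ref{l:cover} and minimality, every trace in $T_{N-1}$ has a cover by sets of size at most $k$. For a trace $w$ of length $N$, let $S_N$ be the set of objects named by $w$, and put
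\[
S_t=\Live_{T_{N-1}}(w_t)\cup\{o\in S_N\mid o\leq t\}\qquad(t<N).
\]
These sets form a cover, by Lemma~\ref{l:cover} for $w_{N-1}$ and because an element of $S_N$ belongs to every set from its creation on. They have size at most $m$. This proves the claim.

Now run $k+1$ copies of the automaton of Lemma~\ref{l:marked}(c), built for $m$, on the same word, guessing their marks at pairwise distinct positions. The product has size $2^{\mathrm{poly}(|P|+k)}$. By the claim, its language is empty exactly when $P$ is $k$-live. Fact~\ref{f:pds}(a) gives the upper bound.

For hardness, we use that reachability of a control point in recursive programs with global and local Boolean variables is EXPTIME-complete~\cite{GY13}. Simulate such a program by representing false by $0$ and true by a single object, created at the start and kept in a global variable. Boolean expressions are evaluated by tests. At the target point add an edge $z:=\new$, where $z$ is a new variable. If the target is unreachable, only one object ever exists. If it is reachable, some trace names two objects. So the resulting program is $1$-live exactly when the target is unreachable.
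\end{proof}

Trying $k=1,2,\ldots$ therefore finds the least number of identities whenever there is one. Whether there is one is undecidable. Indeed, simulate a deterministic two-counter machine with two lists, and after each simulated step extend a third list and traverse it. If the machine halts, there are only finitely many traces. If it does not, the third list supplies arbitrarily many live objects.

\paragraph{Specifications}
We extend MSO over histories by one rule. If $\chi$ is a closed formula of the modal $\mu$-calculus over propositions $p_1,\ldots,p_r$, and $\varphi_1,\ldots,\varphi_r$ are formulas, then $\chi[\varphi_1,\ldots,\varphi_r]$ is a formula. A formula is evaluated at a trace $u$, under a valuation $\nu$ of its free variables by positions and sets of positions of $u$. For the new formula, take the tree of all traces $uv$, and label $uv$ with $p_i$ if it satisfies $\varphi_i$ under $\nu$. The formula holds if $\chi$ holds at the root. A \emph{specification} is a formula without free variables, and $P$ satisfies it if the empty trace does.

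Quantifiers and temporal operators can thus be nested freely, except that a fixpoint variable cannot occur free below a quantifier. For example, if $\mathit{open}(o)$ and $\mathit{closed}(o)$ describe the fields of $o$ at the last position, then
\[
\mathrm{AG}\;\forall o\,\bigl(\mathit{open}(o)\rightarrow\mathrm{EF}\,\mathit{closed}(o)\bigr)
\]
says that every open file can still be closed, even if it is currently invisible. Since the $\mu$-calculus subsumes CTL$^*$, specifications include the linear-time logic of~\cite{R12}. Stuttering at the end of a computation is obtained by replacing $\Diamond\psi$ with $\Diamond\psi\vee(\Box\,\mathit{false}\wedge\psi)$, and dually for $\Box$.

\begin{theorem}\label{thm:mc}
Given a program $P$ that is $k$-live for some $k$, and a specification, it is decidable whether $P$ satisfies the specification.
\end{theorem}

\begin{proof}
Find $k$ by Theorem~\ref{thm:decide}. By induction on a formula $\varphi$ we construct an automaton for the marked traces $(u,\nu)$ that satisfy it. The set of traces and the atomic formulas are MSO-definable in words, as in the proof of Theorem~\ref{thm:main}. Fact~\ref{f:vpa} deals with these, and also with the Boolean connectives and quantifiers.

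For $\chi[\varphi_1,\ldots,\varphi_r]$, let $D$ be the product of complete deterministic automata for the $\varphi_i$ and for the set of traces, the last one ignoring marks. Label a state with $p_i$ if its component for $\varphi_i$ is accepting. Let $D'$ be the pushdown system with the same configurations, which keeps only the rules for unmarked letters that lead to an accepting state of the trace component. The unfolding of $D'$ from the configuration that $D$ reaches on a marked trace $(u,\nu)$ is the labelled tree in the definition above. By Fact~\ref{f:pds}(b), the set $R$ of configurations of $D'$ satisfying $\chi$ is effectively regular. Apply Lemma~\ref{l:target} to $D$ and $R$, and intersect with the correctly marked traces. This completes the induction.

Finally, test whether the automaton for the specification accepts the empty trace.
\end{proof}

One traversal of an unbounded list is enough to destroy this result.

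\begin{proposition}\label{prop:undec}
Model checking a fixed CTL formula is undecidable for programs that build one list and then traverse it at most once, without modifying it.
\end{proposition}

\begin{proof}
Let $G_1$ and $G_2$ be context-free grammars over two letters. The program builds an arbitrary list, in which the letter of a cell is given by whether a second field is $0$, and then takes an edge $\mathit{done}$. Next it chooses $i\in\{1,2\}$ and parses the list according to $G_i$. There is one procedure for each nonterminal, which chooses a production. A terminal is processed by testing the cell under a global cursor and advancing the cursor. If the start procedure returns with the cursor at $0$, the program takes an edge $\mathit{acc}_i$. Read the name of an edge as the proposition that it was the last action. Then $\mathrm{EF}(\mathit{done}\wedge\mathrm{EF}\,\mathit{acc}_1\wedge\mathrm{EF}\,\mathit{acc}_2)$ holds exactly when $L(G_1)\cap L(G_2)\neq\emptyset$, which is undecidable.
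\end{proof}

For these programs, reachability of $\mathit{acc}_i$ is merely nonemptiness of $L(G_i)$.

\paragraph{Live objects and the semantics of~\cite{R12}}
In~\cite{R12} a control state is itself a heap. An identity is released when its object can no longer be reached from a program variable or a cut point variable, and atomic propositions are evaluated on the heap that remains. Our construction separates these two uses of the heap. Identities serve only to describe the present and future values of variables, while the finite control records what the program and the specification can observe about the rest. This is why the number of identities is independent of $\Phi$, and why the visible heap may be unbounded. The price is that our rules come from constructions on automata, and are less explicit than those of~\cite{R12}. We minimize identities, not control states, and we claim no elementary bound on the size of the abstraction in terms of $\Phi$.

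\section{Conclusions}\label{sec:concl}

For abstractions that follow the call stack and track the values of variables, the least number of identities is the largest number of simultaneously live objects. When that number is finite, it can be computed, and it is attained by a finite bisimilar pushdown system that preserves any finite set of history sentences. This extends exact pushdown model checking from bounded visible heaps to a strictly larger class of programs, with specifications about the whole heap.

\paragraph{Future work}
Our necessity results assume that the stack of the model moves with calls and returns. A loop that uses one list as a stack need not be $k$-live for any $k$, although it has an evident pushdown model of another kind. We leave open a characterization for arbitrary pushdown systems. We also leave open whether Theorem~\ref{thm:mc} survives when fixpoint variables may occur below quantifiers.

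\begin{thebibliography}{99}\small

\bibitem{AM04} R.~Alur and P.~Madhusudan. Visibly pushdown languages. STOC 2004.

\bibitem{AM09} R.~Alur and P.~Madhusudan. Adding nesting structure to words. \emph{Journal of the ACM} 56(3), 2009.

\bibitem{A15} I.~M. As\u{a}voae, F.~de Boer, M.~M. Bonsangue, D.~Lucanu and J.~Rot. Model checking recursive programs interacting via the heap. \emph{Science of Computer Programming} 100, 2015.

\bibitem{BLP10} M.~Benedikt, C.~Ley and G.~Puppis. What you must remember when processing data words. AMW 2010.

\bibitem{BEM97} A.~Bouajjani, J.~Esparza and O.~Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.

\bibitem{BFQ07} A.~Bouajjani, S.~Fratani and S.~Qadeer. Context-bounded analysis of multithreaded programs with dynamic linked structures. CAV 2007.

\bibitem{DKR04} D.~Distefano, J.-P. Katoen and A.~Rensink. Who is pointing when to whom? FSTTCS 2004.

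\bibitem{GY13} P.~Godefroid and M.~Yannakakis. Analysis of Boolean programs. TACAS 2013.

\bibitem{HO11} M.~Hague and C.-H.~L. Ong. A saturation method for the modal $\mu$-calculus over pushdown systems. \emph{Information and Computation} 209(5), 2011.

\bibitem{KSK07} U.~P. Khedker, A.~Sanyal and A.~Karkare. Heap reference analysis using access graphs. \emph{ACM TOPLAS} 30(1), 2007.

\bibitem{MP11} P.~Madhusudan and G.~Parlato. The tree width of auxiliary storage. POPL 2011.

\bibitem{MMV19} U.~Mathur, P.~Madhusudan and M.~Viswanathan. Decidable verification of uninterpreted programs. POPL 2019. arXiv:1811.00192.

\bibitem{MMKMV20} U.~Mathur, A.~Murali, P.~Krogmeier, P.~Madhusudan and M.~Viswanathan. Deciding memory safety for single-pass heap-manipulating programs. POPL 2020. arXiv:1907.00298.

\bibitem{MP98} U.~Montanari and M.~Pistore. An introduction to history dependent automata. \emph{ENTCS} 10, 1998.

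\bibitem{MRT17} A.~S. Murawski, S.~J. Ramsay and N.~Tzevelekos. Reachability in pushdown register automata. \emph{Journal of Computer and System Sciences} 87, 2017.

\bibitem{RBRSW05} N.~Rinetzky, J.~Bauer, T.~Reps, M.~Sagiv and R.~Wilhelm. A semantics for procedure local heaps and its abstractions. POPL 2005.

\bibitem{R12} J.~Rot, I.~M. As\u{a}voae, F.~de Boer, M.~M. Bonsangue and D.~Lucanu. Interacting via the heap in the presence of recursion. ICE 2012. arXiv:1212.3879.

\bibitem{RBB13} J.~Rot, F.~de Boer and M.~M. Bonsangue. Unbounded allocation in bounded heaps. FSEN 2013, LNCS 8161.

\bibitem{YRSW03} E.~Yahav, T.~Reps, M.~Sagiv and R.~Wilhelm. Verifying temporal heap properties specified via evolution logic. ESOP 2003.

\end{thebibliography}

\end{document}
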